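# Three Condition Numbers and a Necessary Logarithm: The Oracle Complexity of Linearly Constrained Composite Non-convex Problems under Full Row Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing $f_0(x)+g(\bar Ax+\bar b)$ subject to $Ax+b=0$, where $f_0$ is $L_f$-smooth, $g$ is convex and Lipschitz, and $H=[\bar A;A]$ has full row rank. Liu, Lin and Xu find a $(\delta,\varepsilon)$-KKT point with $O(\kappa_HL_f\Delta\varepsilon^{-2}\log\frac1{\delta\varepsilon})$ first-order oracle calls, where $\kappa_H$ bounds the condition number of $H$ and $\Delta$ bounds the initial gap. We determine how far this can be improved. Let $\kappa_A$ bound the condition number of $A$, and let $\kappa_B$ bound that of $\bar A$ on the null space of $A$. Suppose that $\kappa_A,\kappa_B\ge2$, that $\kappa_H\ge\max\{\kappa_A,\kappa_B,100\}$, that $\delta$ and $\varepsilon$ are small, and that the dimension and the scale of $A$ are unrestricted. For methods that know the problem constants, the complexity is then
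$$\Theta\Big(\kappa_A\kappa_B\log\Big(1+\frac{\kappa_H}{\kappa_A\kappa_B}\Big)\Big[\frac{L_f\Delta}{\varepsilon^2}+\log\Big(1+\frac{\varepsilon}{L_f\delta}\Big)\Big]\Big).$$
The dependence on $\kappa_H$ is thus linear only up to $\kappa_A\kappa_B$, and logarithmic afterwards. If $\kappa_H$ is unrestricted and the other constants are fixed, an $(\varepsilon,\varepsilon)$-KKT point costs $\Theta(\varepsilon^{-2}\log\frac1\varepsilon)$ calls. The lower bounds hold for all randomized algorithms, and the upper bounds are deterministic.

## 1. Introduction

The cost of a first-order method (FOM) on a constrained problem is often dominated by products with the data matrices. We study this cost for
$$\min_{x\in\mathbb R^d}\ F_0(x):=f_0(x)+g(\bar Ax+\bar b)\quad\text{s.t.}\quad Ax+b=0,\tag{P}$$
where $A\in\mathbb R^{n\times d}$ and $\bar A\in\mathbb R^{\bar n\times d}$. Let $P$ be the orthogonal projector onto $\ker A$, and put
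$$H:=[\bar A;A],\qquad B:=\bar AP.$$
For a matrix of full row rank, $\kappa(\cdot)$ is the ratio of its largest to its smallest singular value.

**Assumption 1.** The following hold for given constants $L_f,\Delta,\Gamma>0$ and $1\le\kappa_A,\kappa_B\le\kappa_H$, of which only $\kappa_H$ may be infinite.

- (a) $\nabla f_0$ is $L_f$-Lipschitz continuous.
- (b) A feasible point $x^{(0)}$ with $F_0(x^{(0)})-\inf F_0\le\Delta$ is given.
- (c) $g:\mathbb R^{\bar n}\to\mathbb R$ is convex and $l_g$-Lipschitz, and $\|\nabla f_0(x^{(0)})\|+l_g\|\bar A\|\le\Gamma$.
- (d) $H$ has full row rank, $\kappa(A)\le\kappa_A$, $\kappa(B)\le\kappa_B$ and $\kappa(H)\le\kappa_H$.

This is the full-row-rank setting of Liu, Lin and Xu [1], with names given to the constants. We take $g$ finite-valued, as is implicit in their use of a bounded $\operatorname{dom}g^\star$. We also use their oracle, which answers a query $(x,y,z,\tau)$ with
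$$\big(\nabla f_0(x),\ \bar Ax,\ Ax,\ \bar A^\top y,\ A^\top z,\ b,\ \bar b,\ \mathbf{prox}_{\tau g}(y),\ \mathbf{prox}_{\tau g}(\bar Ax+\bar b)\big).\tag{1.1}$$

The method PG-RPD of [1] finds a $(\delta,\varepsilon)$-KKT point (Definition 1.1) with
$$O\big(\kappa_HL_f\Delta\varepsilon^{-2}\log\tfrac1{\delta\varepsilon}\big)\tag{1.2}$$
calls. A companion paper [2] proves the lower bound $\Omega(\kappa_HL_f\Delta\varepsilon^{-2})$ for methods that obey a linear-span rule. Together, these results point to $\kappa(H)$ as the measure of how the regularizer interacts with the constraints.

However, $\kappa(H)$ depends on how the problem is written. Replacing $(\bar A,\bar b)$ by $(\bar A+EA,\bar b+Eb)$, for any matrix $E$, leaves $A$, $B$ and the objective on the feasible set unchanged. It can make $\kappa(H)$ arbitrarily large. So one may hope for a bound in terms of $\kappa(A)$ and $\kappa(B)$ alone. On the other hand, the oracle does not supply products with $B$. We determine how much of the dependence on $\kappa(H)$ is unavoidable.

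### 1.1. Algorithm framework

Our upper bound keeps the plan of PG-RPD: take proximal gradient steps, solve their duals, and recover primal points. The main change is a weight in the dual function.

In this subsection and in Section 4, we translate the problem so that $x^{(0)}=0$ and $b=0$. We also multiply $A$ by a scalar, and $(\bar A,\bar b)$ by another scalar that is compensated in $g$, so that
$$\sigma_{\min}(B)=1/\kappa_B,\qquad\|A\|=\kappa_H/\kappa_B.\tag{1.3}$$
This scaling preserves $F_0$, $l_g\|\bar A\|$ and the feasible $\varepsilon$-KKT points. Here $\kappa_H$ is finite; Theorem 4.5(b) treats $\kappa_H=\infty$.

The proximal subproblem with center $c$ has the solution
$$x(c):=\operatorname*{arg\,min}_{Ax=0}\ \tfrac12\|x-c\|^2+L_f^{-1}g(\bar Ax+\bar b).$$
Let $\rho:=\max\{1,\kappa_H/(\kappa_A\kappa_B)\}$. Take the polynomial $p$ of Section 1.3 with $p(0)=1$ and $0\le p\le\rho^{-2}$ on $[\|A\|^2/\kappa_A^2,\|A\|^2]$. For $z=(z_1,z_2)\in\mathbb R^{\bar n}\times\mathbb R^n$, define
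$$W:=\rho^{-2}I+(1-\rho^{-2})\,p(A^\top A),\qquad S:=HWH^\top,$$
$$\mathcal D_c(z):=\tfrac12\|c-H^\top z\|_W^2+h(z),\qquad h(z):=(g/L_f)^\star(z_1)-\langle\bar b,z_1\rangle.$$
The weight $W$ damps the directions normal to the feasible set without changing the dual solution. Lemma 4.4 provides a routine $\mathrm{HALVE}(c,z)$ that halves the distance, in the norm $\|\cdot\|_S$, from $z$ to the minimizer of $\mathcal D_c$.

**Algorithm 1** (proximal gradient method with a weighted dual).

1. Set $\eta=\varepsilon/(35L_f)$ and $z=0$.
2. For $k=0,1,\dots$:
   - Set $c^{(k)}=x^{(k)}-\nabla f_0(x^{(k)})/L_f$.
   - Set $E_k=\|c^{(k)}-c^{(k-1)}\|$ if $k\ge1$, and $E_0=\Gamma/L_f$.
   - Apply $z\leftarrow\mathrm{HALVE}(c^{(k)},z)$ exactly $\lceil\log_2(1+E_k/\eta)\rceil$ times.
   - Set $x^{(k+1)}=W(c^{(k)}-H^\top z)$. Leave the loop if $\|x^{(k+1)}-x^{(k)}\|\le14\eta$.
3. Apply $z\leftarrow\mathrm{HALVE}(c^{(k)},z)$ another $\lceil\log_2(1+\eta/\delta)\rceil$ times, and output $W(c^{(k)}-H^\top z)$.

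### 1.2. Contributions

Define
$$\chi:=\kappa_A\kappa_B\log\Big(1+\frac{\kappa_H}{\kappa_A\kappa_B}\Big),\qquad\mathcal T(\delta,\varepsilon):=\frac{L_f\Delta}{\varepsilon^2}+\log\Big(1+\frac{\varepsilon}{L_f\delta}\Big).$$
The following results concern the class in Assumption 1, with $\kappa_A,\kappa_B\ge2$ and with $\delta,\varepsilon$ small. Section 4.4 gives the precise ranges.

**A tight bound.** For $100\le\kappa_H<\infty$, the oracle complexity is $\Theta(\chi\,\mathcal T(\delta,\varepsilon))$ (Corollary 4.6). If $\kappa_H\le\kappa_A\kappa_B$, then $\chi=\Theta(\kappa_H)$. Beyond this threshold, the linear dependence on $\kappa_H$ in (1.2) can be reduced to a logarithm, and no further. The hard instance of [2] has $\kappa(H)=\Theta(\kappa(A)\kappa(B))$, so it lies at the threshold.

**A necessary factor $\log(1/\varepsilon)$.** For $\kappa_H=\infty$, the complexity is $\Theta(\kappa_A\kappa_B\log(\Gamma/\varepsilon)\,\mathcal T(\delta,\varepsilon))$ (Corollary 4.7). Hence, in (1.2) with $\delta=\varepsilon$, one can delete the logarithm, or one can replace $\kappa_H$ by $\kappa_A\kappa_B$, but no algorithm achieves both.

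The lower bounds need no span rule and allow randomization. They hold even when $g$ and $\bar A$ are given to the algorithm explicitly.

### 1.3. Notations and definitions

Logarithms without a base are natural. The symbols $O,\Omega,\Theta$ hide universal constants, except in (1.2) and where other constants are said to be fixed. We write $\|v\|_W^2=v^\top Wv$, $e_k$ for a coordinate vector, and $[v]_{\mathcal K}$ for a subvector. We set $Q:=I-P$ and $M:=\bar AA^\top(AA^\top)^{-1}$, so that $\bar A=B+MA$.

We use one classical fact. For $0<\lambda_1\le\lambda_2$ and $0<\zeta\le1$, there is a polynomial $p$ of degree $O(\sqrt{\lambda_2/\lambda_1}\log(2/\zeta))$ with $p(0)=1$ and $0\le p\le\zeta$ on $[\lambda_1,\lambda_2]$. The square of a shifted and scaled Chebyshev polynomial has these properties.

**Definition 1.1** ([1]). A point $x^*$ is an *$\varepsilon$-KKT point* of (P) if $\|Ax^*+b\|\le\varepsilon$ and $\|\nabla f_0(x^*)+\bar A^\top z_1+A^\top z_2\|\le\varepsilon$ for some $z_1\in\partial g(\bar Ax^*+\bar b)$ and some $z_2$. A *$(\delta,\varepsilon)$-KKT point* is a point within distance $\delta$ of an $\varepsilon$-KKT point.

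**Definition 1.2.** An *algorithm* is given the dimensions, $x^{(0)}$, the constants in Assumption 1 (including $l_g$), $\|A\|$ and $\sigma_{\min}(B)$. Its queries and output are arbitrary measurable functions of these data, a random seed, and earlier answers. The *oracle complexity* $\mathfrak C(\delta,\varepsilon)$ is the least $N$ such that some algorithm making at most $N$ calls to (1.1) returns a $(\delta,\varepsilon)$-KKT point with probability at least $2/3$ on every instance satisfying Assumption 1.

**Lemma 1.3.** *If $H$ has full row rank and $\kappa(H)\le\kappa_H$, then $A$ and $B$ have full row rank, $\kappa(A),\kappa(B)\le\kappa_H$, and*
$$\|\bar A\|\le\kappa_H\sigma_{\min}(B),\qquad\|A\|\,\|M^\top z_1\|\le\kappa_H\|B^\top z_1\|\quad\forall z_1.\tag{1.4}$$
*Both inequalities are preserved when $A$ and $\bar A$ are scaled separately.*

*Proof.* Since $H^\top(z_1,-M^\top z_1)=B^\top z_1$, we have
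$$\|B^\top z_1\|\ge\sigma_{\min}(H)\max\{\|z_1\|,\|M^\top z_1\|\}.$$
Combine this with $\sigma_{\min}(A)\ge\sigma_{\min}(H)$ and $\|A\|,\|\bar A\|,\|B\|\le\|H\|$. The last claim follows by homogeneity. ∎

### 1.4. Organization

Section 2 discusses earlier work. Section 3 proves the lower bound. Section 4 analyzes Algorithm 1 and matches the two bounds. Section 5 concludes.

## 2. Related work

The closest results are [1,2] and the concurrent bounds of Zhu et al. [3]. They build on the $\varepsilon^{-2}$ lower bound of Carmon et al. [4] and its distributed version by Sun and Hong [5]. Our objective uses the chain function of [4], split into odd and even links as in [5]. The matrix in [2] is a uniformly weighted path divided between $A$ and $\bar A$. Ours is a path with geometric weights on two levels.

For a single block of equations, Chebyshev acceleration gives optimal methods in strongly convex optimization [6,7]. Two blocks have recently been treated for decentralized convex problems. Yarmoshik et al. [8] use a parameter analogous to $\|\bar A\|/\sigma_{\min}(B)$. Obzherin et al. [9] use the Friedrichs angle between the two row spaces. In both works the dependence on that parameter is polynomial, and is optimal for the class it defines. Our $\kappa(B)$ has $\|B\|$ in place of $\|\bar A\|$, and it can stay bounded as the angle tends to zero.

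A logarithm produced by a geometrically decaying vector also appears in the lower bound of Liang et al. [10] for directed networks. Here the decay weakens the coupling between two matrices, and the logarithm multiplies both of their condition numbers.

Random rotations are a standard way to handle general algorithms [11,4]. Exposing a random orthogonal matrix one query at a time underlies the matrix–vector lower bounds of Chewi et al. [12]. Dereziński et al. [13] prove a lower bound of order $\kappa\log(1/\varepsilon)$ for linear systems, which is the one-matrix counterpart of our term in $\delta$.

Our inner routine uses Nesterov's estimate sequences [14]. It is in the spirit of the inexact acceleration of Monteiro and Svaiter [15] and the gradient sliding of Lan and Ouyang [16].

## 3. A lower complexity bound

Throughout this section, $\kappa_A,\kappa_B\ge2$ and $\max\{\kappa_A,\kappa_B,100\}\le\kappa_H<\infty$.

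The variables lie on a path, which $A$ cuts into segments that we call *wells*. In each well, the null vector of $A$ decays geometrically from the center to the ends. The matrix $\bar A$ joins the ends of neighboring wells. Lengthening the wells multiplies $B$ by a scalar, so $\kappa(A)$ and $\kappa(B)$ stay bounded. Only $\kappa(H)$ grows, and this permits wells of length about $\kappa_A\log(\kappa_H/(\kappa_A\kappa_B))$. The objective then forces information to cross about $\kappa_B$ wells about $L_f\Delta\varepsilon^{-2}$ times.

### 3.1. A hard instance

**The matrices.** For $a\ge2$ and an integer $\ell\ge1$, put $q=(a-1)/(a+1)$, so that $e^{-3/a}\le q\le e^{-2/a}$. Let $C(a,\ell)$ be the matrix acting on $(x_{-\ell},\dots,x_\ell)$ whose $2\ell$ rows are
$$x_i-qx_{i-1},\qquad x_{-i}-qx_{-i+1}\qquad(i=1,\dots,\ell).$$
Its absolute row and column sums are at most $1+q$. Deleting the central column leaves two blocks of the form $I-q\cdot(\text{shift})$, whose singular values are at least $1-q\ge1/a$. Hence all singular values of $C(a,\ell)$ lie in $[1-q,1+q]$, and $\kappa(C(a,\ell))\le a$. Its kernel is spanned by the unit vector with entries $q^{|i|}/Z$, where
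$$Z^2=\sum_{|i|\le\ell}q^{2|i|}\le\frac{1+q^2}{1-q^2}\le a.\tag{3.1}$$

Choose $a_1\in[2,\kappa_A]$ and $a_2\in[2,\kappa_B]$ with $a_1a_2=\min\{\kappa_A\kappa_B,\kappa_H/25\}$, and let $q_1,q_2$ be the corresponding values of $q$. For a real parameter $t\ge1$, set
$$\ell=\Big\lfloor\frac{a_1}3\log\frac{\kappa_H}{5a_1a_2}\Big\rfloor\ge1,\qquad m_0=\lceil ta_2/2\rceil,\qquad m=m_0+\lceil a_2\rceil.$$
The *nodes* are the $n_0=(2m+1)(2\ell+1)$ pairs $\nu=(j,i)$ with $|j|\le m$ and $|i|\le\ell$, in lexicographic order. The index $j$ labels the well. Let $A_0=I_{2m+1}\otimes C(a_1,\ell)$, and let $\bar A_0$ have the rows
$$x_{j,-\ell}-q_2x_{j-1,\ell},\qquad x_{-j,\ell}-q_2x_{-j+1,-\ell}\qquad(j=1,\dots,m).$$
Thus $H_0=[\bar A_0;A_0]$ has one row for each pair of consecutive nodes. Let $B_0$ be the restriction of $\bar A_0$ to $\ker A_0$.

**Lemma 3.1.** *The following statements hold.*

- (a) *$H_0$ has full row rank, $\kappa(A_0)\le\kappa_A$, $\kappa(B_0)\le\kappa_B$, $\kappa(H_0)\le\kappa_H$ and $\kappa(\bar A_0)=1$.*
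- (b) *$\ker H_0$ is spanned by a unit vector $w$ with*
$$\mu_-:=\sum_{j\le0}\sum_iw_{j,i}^2\ge\frac12,\qquad\mu_+:=\sum_{j>m_0}\sum_iw_{j,i}^2\ge\frac{e^{-9t}}3.$$
- (c) *$J:=2\ell m_0\ge t\chi/100$.*

*Proof.* (a) We have $\kappa(A_0)\le a_1$, and the rows of $\bar A_0$ are orthogonal and of equal length. Let $u$ be the positive unit null vector of $C(a_1,\ell)$. In the orthonormal basis $\{e_j\otimes u\}$ of $\ker A_0$, the map $B_0$ equals $u_\ell\,C(a_2,m)$. Therefore $\kappa(B_0)\le a_2$, and (3.1) gives
$$\sigma_{\min}(B_0)\ge\frac{q_1^\ell}{a_2\sqrt{a_1}}.$$

Given a unit vector $(y,r)$, let $x'$ solve $A_0x'=r$ with all central entries $x'_{j,0}$ equal to zero. Then $\|x'\|\le a_1$. The end entries are $x'_{j,\pm\ell}=\sum_{i=1}^\ell q_1^{\ell-i}r_{j,\pm i}$. The Cauchy–Schwarz inequality and (3.1) then give $\|\bar A_0x'\|\le\sqrt{2a_1}\,\|r\|$, so
$$\|y-\bar A_0x'\|\le\sqrt{1+2a_1}\le2\sqrt{a_1}.$$
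Hence some $x''\in\ker A_0$ satisfies $\bar A_0x''=y-\bar A_0x'$ and $\|x''\|\le2a_1a_2q_1^{-\ell}$. The vector $x'+x''$ solves $H_0x=(y,r)$ and has norm at most $\frac52a_1a_2q_1^{-\ell}$. The absolute row and column sums give $\|H_0\|\le2$. Thus $H_0$ has full row rank and
$$\kappa(H_0)\le5a_1a_2e^{3\ell/a_1}\le\kappa_H.$$

(b) We have $w=u'\otimes u$, where $u'$ is the positive unit null vector of $C(a_2,m)$. Symmetry gives $\mu_-\ge1/2$. By (3.1) and $m_0+1\le\frac32ta_2$,
$$\mu_+\ge\tfrac12q_2^{2(m_0+1)}\big(1-q_2^{2\lceil a_2\rceil}\big)\ge\tfrac12e^{-9t}(1-e^{-4}).$$

(c) We have
$$J\ge t\ell a_2\ge\frac{ta_1a_2}6\log\frac{\kappa_H}{5a_1a_2}.$$
If $a_1a_2=\kappa_H/25$, the right side is at least $t\kappa_H/100\ge t\chi/100$. Otherwise $\varrho:=\kappa_H/(\kappa_A\kappa_B)\ge25$. Then $(\varrho/5)^3\ge1+\varrho$, so the right side is at least $t\chi/18$. ∎

**The smooth term.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let
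$$\phi(s)=4\int_{-\infty}^s\psi(4-|\tau|)\,d\tau\in[0,24],\qquad\omega(s,s')=24+\psi(-s)\phi(-s')-\psi(s)\phi(s')\in[0,48].$$
The function $\omega$ has three properties:

- Both partial derivatives are nonpositive.
- If $|s|\le1$, then $\omega=24$ and $\nabla\omega=0$.
- If $|s|\ge2$ and $|s'|\le2$, then $\partial_{s'}\omega=-4$.

Since $\psi'$ and $\phi'$ have compact support, a universal constant $C_\omega\ge1$ bounds both $\|\nabla^2\omega\|$ and $|\omega|+|s\,\partial_s\omega|+|s'\partial_{s'}\omega|$.

For integers $D\ge T\ge1$ and $s\in\mathbb R^D$, put $s_0:=2$ and call $\omega(s_{k-1},s_k)$ *link $k$*. Let $\Psi^-(s)$ be the sum of the odd links $k\le T$, and let $\Psi^+(s)$ be the sum of the even ones. To handle queries of arbitrary norm, we use a perspective transform in place of the soft projection of [4]:
$$\theta=\frac1{8C_\omega T},\qquad r(v)=\sqrt{1+\theta^2\|v\|^2},\qquad\varphi^\pm(v)=r(v)\,\Psi^\pm\big(v/r(v)\big).$$

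**Lemma 3.2.** *The following statements hold.*

- (a) *$\nabla\varphi^\pm$ is $(C_\omega+1)$-Lipschitz. Moreover, $\nabla\varphi^\pm(v)-\nabla\Psi^\pm(v/r(v))$ is a multiple of $v$ with norm at most $1/8$.*
- (b) *If $\|\nabla\varphi^-(v)+\nabla\varphi^+(v')\|\le1$, then both gradients have norm at most $11/8$.*
- (c) *If $\|\nabla\varphi^-(v)+\nabla\varphi^+(v)\|\le2$, then $|v_k|\ge1+\theta\|v\|$ for all $k\le T$.*

*Proof.* (a) We omit the superscript and put $s=v/r(v)$. Then $\theta\|s\|\le1$, and the Jacobian $(I-\theta^2ss^\top)/r(v)$ of $v\mapsto s$ has norm at most one. Differentiation gives
$$\nabla\varphi(v)=\nabla\Psi(s)+\theta^2\Upsilon(s)\,s,\qquad\Upsilon(s):=\Psi(s)-\langle s,\nabla\Psi(s)\rangle.\tag{3.2}$$
Since $|\Upsilon|\le C_\omega T$, the last term of the gradient has norm at most $1/8$. The derivative of the gradient formula with respect to $s$ is $(I-\theta^2ss^\top)\nabla^2\Psi+\theta^2\Upsilon I$. The links within $\Psi$ involve disjoint variables, so this matrix has norm at most $C_\omega+1$.

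(b) By (a), the corresponding gradients of $\Psi^-$ and $\Psi^+$ have a sum of norm at most $5/4$. Both are entrywise nonpositive, so each has norm at most $5/4$. Apply (a) again.

(c) Suppose $|s_k|<2$ for some $k\le T$, and take the first such $k$. Then entry $k$ of $\nabla\Psi^-(s)+\nabla\Psi^+(s)$ is at most $-4$. By (a), this contradicts the hypothesis. Thus $|v_k|\ge2r(v)\ge1+\theta\|v\|$ for all $k\le T$. ∎

**The instance.** The *site* $p(\nu)\in\{0,\dots,J\}$ of a node $\nu$ is the number of rows of $A_0$ that belong to wells $1,\dots,m_0$ and lie to the left of $\nu$ on the path. A row has the site of its left node. Wells $j\le0$ therefore lie in site $0$, and wells $j>m_0$ lie in site $J$. The two nodes of a row of $\bar A_0$ have the same site.

Given orthogonal $D\times D$ matrices $R_0,\dots,R_J$, let $\mathcal R$ and $\mathcal R'$ be block diagonal. They have one block for each node and for each row of $A_0$, respectively, and a block at site $p$ equals $R_p$. For $x=(x_\nu)$ with $x_\nu\in\mathbb R^D$, put $\hat x_\nu=R_{p(\nu)}^\top x_\nu$ and
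$$V^-x=\frac1{\mu_-}\sum_{\nu:\,j\le0}w_\nu\hat x_\nu,\qquad V^+x=\frac1{\mu_+}\sum_{\nu:\,j>m_0}w_\nu\hat x_\nu,\qquad V^0x=\sum_\nu w_\nu\hat x_\nu.$$
Then $\|V^\pm\|=\mu_\pm^{-1/2}$ and $\|V^0\|=1$. Each of the three maps sends $\mathcal R(w\otimes v)$ to $v$.

**Definition 3.3** (instance $\mathcal P(t,T)$). Let $t=1$ or $T=1$. Put $C_1=2\cdot160^2(C_\omega+1)$ and $\lambda=C_1\varepsilon/L_f$. Set $x^{(0)}$, $b$ and $\bar b$ to zero, and let
$$A=\Lambda\,\mathcal R'(A_0\otimes I_D)\mathcal R^\top,\qquad\bar A=\Lambda\,(\bar A_0\otimes I_D),$$
$$f_0(x)=\varepsilon\lambda\big[\varphi^-(V^-x/\lambda)+\varphi^+(V^+x/\lambda)\big],\qquad g(y)=l_g\|y\|,\qquad l_g=\frac{500\,\varepsilon}{\sigma_{\min}(B)}.$$
The scalar $\Lambda>0$ is chosen so that $\sigma_{\min}(H)=\max\{L_f,\varepsilon/\delta\}$.

Each row of $\bar A_0$ stays within one site. Hence rotating the rows and columns of $\bar A$ according to their sites leaves it unchanged. It follows that the condition numbers are those of Lemma 3.1, that $\Lambda$ and $l_g$ do not depend on the rotations, and that
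$$\ker H=\{\mathcal R(w\otimes v):v\in\mathbb R^D\}.$$

**Lemma 3.4.** *If $48T\varepsilon\lambda\le\Delta$ and $501\kappa_H\varepsilon\le\Gamma$, then $\mathcal P(t,T)$ satisfies Assumption 1. Each of its $(\delta,\varepsilon)$-KKT points is within $2\delta$ of a point $\lambda\mathcal R(w\otimes v)$ with*
$$|v_k|\ge1+\theta\|v\|\qquad(k=1,\dots,T).\tag{3.3}$$

*Proof.* We have $\|V^-\|\le\sqrt2$. If $t=1$, then $\|V^+\|\le160$. If $T=1$, then $\varphi^+\equiv0$. In either case, $\nabla f_0$ is $L_f$-Lipschitz by Lemma 3.2(a). Next, $F_0\ge0$ and $F_0(0)\le48T\varepsilon\lambda$. Finally, $\|\nabla f_0(0)\|\le4\sqrt2\,\varepsilon$, and (1.4) gives $l_g\|\bar A\|\le500\kappa_H\varepsilon$. So Assumption 1 holds.

Let $x^*$ be an $\varepsilon$-KKT point with multipliers $z_1,z_2$. We have $V^0H^\top=0$ and
$$V^0\nabla f_0(x)=\varepsilon\big[\nabla\varphi^-(V^-x/\lambda)+\nabla\varphi^+(V^+x/\lambda)\big].\tag{3.4}$$
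Applying $V^0$ to the KKT residual gives $\|V^0\nabla f_0(x^*)\|\le\varepsilon$. By Lemma 3.2(b),
$$\|\nabla f_0(x^*)\|\le2\cdot160\cdot\tfrac{11}8\,\varepsilon=440\,\varepsilon.$$
Applying $P$ to the residual now gives $\|B^\top z_1\|\le441\varepsilon$, so $\|z_1\|<l_g$. Since $z_1\in\partial g(\bar Ax^*)$, this forces $\bar Ax^*=0$.

Thus $\|Hx^*\|\le\varepsilon$. The projection $x'=\lambda\mathcal R(w\otimes v)$ of $x^*$ onto $\ker H$ therefore satisfies $\|x'-x^*\|\le\min\{\varepsilon/L_f,\delta\}$. It follows that $\|V^0\nabla f_0(x')\|\le2\varepsilon$. Now (3.4) and Lemma 3.2(c) give (3.3). ∎

### 3.2. Information gained by an algorithm

The next lemma shows that useful information moves by at most one site per call.

**Lemma 3.5.** *Let $R_0,\dots,R_J$ be independent and Haar distributed. Suppose an algorithm makes at most $N$ calls on $\mathcal P(t,T)$, and suppose $D\ge M_0+16M_0^2/\theta^2$, where $M_0=T+2(N+1)n_0$. With probability at least $3/4$, its output $x$ satisfies both of the following.*

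- (a) *$\|[V^0x]_{\mathcal K}\|\le\theta\|V^0x\|$, where $\mathcal K=\{k\le T:(k-1)J\ge N\}$.*
- (b) *If $N\le J$, then $|[V^+x]_1|\le\theta\|V^+x\|$.*

*Proof.* Fix the seed. We may assume that exactly $N$ calls are made, and we regard the output as query $N+1$. Only the answers $\nabla f_0(x)$, $Ax$ and $A^\top z$ depend on the rotations. We define a simulated run and show that it agrees with the true run with probability at least $3/4$.

*The simulation.* Each site $p$ has a set $\mathcal E_p$ of labeled unit vectors, initially empty. Whenever $u$ enters $\mathcal E_p$, the pair $(u,R_pu)$ is added to the history. The *home* of link $k$ is site $0$ if $k$ is odd, and site $J$ if $k$ is even. Round $i$ has three steps, of which only the first is performed in round $N+1$.

1. Process the blocks of $x$ and $z$ in query $i$ one at a time. If a block at site $p$ is not in $R_p\operatorname{span}\mathcal E_p$, let $\xi$ be its normalized component orthogonal to that subspace. Add the *fresh* vector $R_p^\top\xi$ to $\mathcal E_p$.
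2. Simultaneously replace each $\mathcal E_p$ by its union with the sets of the adjacent sites.
3. If $i=(k-1)J+1$ for some $k\le T$, add $e_k$ to the home of link $k$.

Call link $k\ge2$ *closed* in a round if $e_{k-1}$ is absent from its home after step 1. The simulation answers as the oracle does, except that closed links are replaced by the constant $24$.

*The simulated answers are determined by the history.* After step 1, every query block at site $p$, multiplied by $R_p^\top$, is a known vector in $\operatorname{span}\mathcal E_p$. Since $A$ couples only equal or adjacent sites, step 2 determines $Ax$ and $A^\top z$.

For $k\ge2$, the vector $e_{k-1}$ reaches the home of link $k$ in step 2 of round $(k-1)J+1$, and $e_k$ is added there in the same round. So, after step 3, the coordinate vectors of every link that is not closed are present at its home. Also, $V^-x\in\operatorname{span}\mathcal E_0$ and $V^+x\in\operatorname{span}\mathcal E_J$. By (3.2), the simulated gradient is determined as well. Hence each query is a function of the preceding history.

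*The fresh vectors are nearly orthogonal.* Conditionally on the history, the $R_p$ are independent, and each is a uniformly random isometry from $(\operatorname{span}\mathcal E_p)^\perp$ onto $(R_p\operatorname{span}\mathcal E_p)^\perp$. This follows by induction. Each observation reveals the image or preimage of one vector that is determined by the history, and a Haar isometry conditioned on such an observation is Haar on the remaining complement.

A fresh vector is therefore conditionally uniform on the unit sphere of a subspace of dimension at least $D-M_0$. Its squared inner product with an earlier fresh vector, or with any $e_k$, has mean at most $1/(D-M_0)$.

Let $\Xi$ be the Gram matrix of all fresh vectors together with $e_1,\dots,e_T$. There are at most $M_0$ of these vectors, so
$$\mathbb E\|\Xi-I\|_F^2\le\frac{M_0^2}{D-M_0}\le\frac{\theta^2}{16}.$$
By Markov's inequality, $\|\Xi-I\|\le\theta/2$ with probability at least $3/4$. Assume this event. Let $v$ be a combination of these vectors, with coefficient vector $\gamma$, that uses no $e_k$ with $k$ in a set $\mathcal I\subseteq\{1,\dots,T\}$. Then
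$$\|[v]_{\mathcal I}\|\le\tfrac\theta2\|\gamma\|\le\theta\|v\|.\tag{3.5}$$

*The two runs agree.* Suppose link $k$ is closed, and let $v=V^\pm x/\lambda$ be the argument of the function containing it. By (3.5), $|v_{k-1}|\le\theta\|v\|\le r(v)$. The link therefore has value $24$ and zero gradient there. So every simulated answer is correct, and the two runs coincide.

At the output, no $e_k$ with $k\in\mathcal K$ has been added to any site. If $N\le J$, then $e_1$ has not reached site $J$. Both claims now follow from (3.5). ∎

### 3.3. Number of oracle calls

**Theorem 3.6.** *There is a universal constant $c_0\in(0,1/501]$ with the following property. Let $\kappa_A,\kappa_B\ge2$ and $\max\{\kappa_A,\kappa_B,100\}\le\kappa_H<\infty$. If*
$$0<\varepsilon\le c_0\min\{\sqrt{L_f\Delta},\ \Gamma/\kappa_H\},\qquad0<\delta\le\sqrt{\Delta/L_f},$$
*then $\mathfrak C(\delta,\varepsilon)=\Omega(\chi\,\mathcal T(\delta,\varepsilon))$.*

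*Proof.* Take $c_0=(96C_1)^{-1/2}$. We first record a consequence of (3.3). Suppose $v$ satisfies (3.3), and $\|[\tilde v]_{\mathcal I}\|\le\theta\|\tilde v\|$ for a nonempty set $\mathcal I\subseteq\{1,\dots,T\}$. Then
$$\sqrt{|\mathcal I|}+\theta\|v\|\le\|[v]_{\mathcal I}\|\le\theta\|v\|+2\|\tilde v-v\|,$$
and hence
$$\sqrt{|\mathcal I|}\le2\|\tilde v-v\|.\tag{3.6}$$

*The first term.* Let $t=1$ and $T=\lfloor\Delta/(48\varepsilon\lambda)\rfloor\ge2$. Suppose an algorithm makes at most $N\le JT/4$ calls. Then $|\mathcal K|\ge3T/4-1\ge T/4$.

Assume that the event of Lemma 3.5 occurs and that the output $x$ is a $(\delta,\varepsilon)$-KKT point. Apply Lemma 3.4 and (3.6) with $\tilde v=V^0x/\lambda$ and $\mathcal I=\mathcal K$. This gives $\sqrt T/2\le4\delta/\lambda$, which contradicts
$$\lambda^2T\ge\frac{C_1\Delta}{96L_f}>64\delta^2.$$
So the success probability, averaged over the rotations, is at most $1/4$. The same bound then holds for some fixed choice of rotations. By Lemma 3.1(c),
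$$\mathfrak C(\delta,\varepsilon)>JT/4=\Omega(\chi L_f\Delta\varepsilon^{-2}).$$

*The second term.* Let $t=\frac15\log\frac{\varepsilon}{L_f\delta}$. If $t<1$, the first term of $\mathcal T$ dominates. Otherwise take $T=1$ and suppose $N\le J$. Argue as before with $\tilde v=V^+x/\lambda$ and $\mathcal I=\{1\}$. Success on the event of Lemma 3.5 would give
$$1\le\frac{4\delta}{\lambda\sqrt{\mu_+}}\le\frac{4\sqrt3\,e^{4.5t-5t}}{C_1}<1.$$
Thus $\mathfrak C(\delta,\varepsilon)>J\ge t\chi/100$. The two bounds together prove the theorem. ∎

**Remark 3.1.** The function $g$ and the matrix $\bar A$ do not depend on the rotations. The theorem therefore survives if the algorithm may also evaluate the proximal map of $x\mapsto g(\bar Ax)$, as in the stronger oracle of [2]. The proof also works with $\|\cdot\|_1$ in place of the Euclidean norm in $g$, provided that $\Gamma$ may grow by a factor $\sqrt{\bar n}$. That instance satisfies the polyhedral assumption of [1] as well.

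**Remark 3.2.** The tolerance on $\|Ax+b\|$ in Definition 1.1 depends on the scale of $A$, which Assumption 1 leaves free. For $\delta\ge\varepsilon/L_f$, our choice $\sigma_{\min}(H)=L_f$ is the scaling used in [2], up to a constant. We make no lower-bound claim for classes that also restrict $\|A\|$.

## 4. Convergence and complexity analysis of Algorithm 1

We use the normalization (1.3). The bound on $\kappa(H)$ enters only through (1.4), which this normalization preserves.

### 4.1. Number of outer iterations

The following lemma allows a small perturbation of the centers. This is needed only in Theorem 4.5(b).

**Lemma 4.1.** *Let $\hat x^{(0)}=0$ and $\hat x^{(k+1)}=x(\tilde c^{(k)})$, where $\|\tilde c^{(k)}-c^{(k)}\|\le\eta$. Suppose $\|x^{(k)}-\hat x^{(k)}\|\le\eta$ for all iterates. Then the loop of Algorithm 1 ends at some index $k_*$, the point $\hat x^{(k_*+1)}$ is a feasible $\varepsilon$-KKT point, and*
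$$k_*+\sum_{k=1}^{k_*}\lceil\log_2(1+E_k/\eta)\rceil=O(L_f\Delta\varepsilon^{-2}).$$

*Proof.* The map $x\mapsto x-\nabla f_0(x)/L_f$ is $2$-Lipschitz. The optimality condition for $\hat x^{(k+1)}$ therefore gives $\xi\in\partial g(\bar A\hat x^{(k+1)}+\bar b)$, a multiplier $\gamma$, and a vector $e$ with $\|e\|\le3\eta$ such that
$$\nabla f_0(\hat x^{(k)})+\bar A^\top\xi+A^\top\gamma=L_f\big(\hat x^{(k)}-\hat x^{(k+1)}+e\big).$$
Put $d_k=\|\hat x^{(k+1)}-\hat x^{(k)}\|$. The KKT residual of $\hat x^{(k+1)}$ is at most $L_f(2d_k+3\eta)$. If the loop ends at $k$, then $d_k\le16\eta$, and this residual is at most $\varepsilon$.

If the loop does not end at $k$, then $d_k>12\eta$. Smoothness of $f_0$, convexity of $g$, and feasibility of both points give
$$F_0(\hat x^{(k+1)})-F_0(\hat x^{(k)})\le-\tfrac{L_f}2d_k^2+3L_f\eta d_k\le-\tfrac{L_f}4d_k^2.$$
So $k_*$ is finite, and $\sum_{k<k_*}(d_k/\eta)^2\le4\Delta/(L_f\eta^2)$. For $1\le k\le k_*$, we have
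$$\eta+E_k\le\eta+2(d_{k-1}+2\eta)\le3d_{k-1}.$$
Hence $1+\lceil\log_2(1+E_k/\eta)\rceil\le(d_{k-1}/\eta)^2$. Summing over $k$ completes the proof. ∎

### 4.2. Number of inner iterations for halving the dual error

A product with $S$ can be expensive. We compare $S$ with a matrix $G$ whose products take $O(1)$ calls:
$$G:=I+2\rho^{-2}HH^\top,\qquad\alpha:=\sqrt5\,\min\{\kappa_A,\kappa_H/\kappa_B\}.$$

**Lemma 4.2.** *The following statements hold.*

- (a) *$I\preceq G\preceq\alpha^2I$ and $S\preceq G\preceq7\kappa_B^2S$.*
- (b) *$\mathcal D_c$ has a unique minimizer $z(c)$, and $\|W(c-H^\top z)-x(c)\|\le\|z-z(c)\|_S$ for all $z$.*
- (c) *$\|z(c)-z(c')\|_S\le\|c-c'\|$ and $\|z(c)\|_S\le\|c\|+l_g\|\bar A\|/L_f$.*

*Proof.* By construction, $W$ is the identity on $\ker A$, $W\preceq I$, and
$$P+\rho^{-2}Q\preceq W\preceq P+2\rho^{-2}Q.\tag{4.1}$$
Also, $PH^\top z=B^\top z_1$ and $QH^\top z=A^\top(z_2+M^\top z_1)$.

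(a) From (1.3) and (1.4),
$$\|B\|\le1,\qquad\|H\|^2\le\frac{2\kappa_H^2}{\kappa_B^2},\qquad\|M^\top z_1\|\le\kappa_B\|B^\top z_1\|,\qquad\sigma_{\min}(A)\ge\frac{\kappa_H}{\kappa_A\kappa_B}\ge\frac\rho{\kappa_B}.$$
The first inequality and (4.1) give $S\preceq G$. The second gives $G\preceq\alpha^2I$, because $\kappa_H/(\rho\kappa_B)=\alpha/\sqrt5\ge1$. Next, (4.1) implies
$$\|z\|_S^2\ge\|B^\top z_1\|^2+\rho^{-2}\|A^\top(z_2+M^\top z_1)\|^2\ge\rho^{-2}\|H^\top z\|^2.$$
So each of $\|z_1\|$, $\|M^\top z_1\|$ and $\|z_2+M^\top z_1\|$ is at most $\kappa_B\|z\|_S$. It follows that $\|z\|_G^2\le(5\kappa_B^2+2)\|z\|_S^2$.

(b) By (a), $\mathcal D_c$ is strongly convex. Put $x=W(c-H^\top z(c))$. The optimality condition $Hx\in\partial h(z(c))$ says that $Ax=0$ and $L_fz_1(c)\in\partial g(\bar Ax+\bar b)$. Since $W$ is invertible and fixes $\ker A$ pointwise, $x=c-H^\top z(c)$. These are the optimality conditions that characterize $x(c)$. The error bound then follows from $W^2\preceq W$.

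(c) Let $\zeta=z(c)-z(c')$. Monotonicity of $\partial h$ gives
$$\|\zeta\|_S^2\le\langle W(c-c'),H^\top\zeta\rangle\le\|c-c'\|\,\|\zeta\|_S.$$
Finally, $QH^\top z(c)=Qc$, so $\|z(c)\|_S\le\|H^\top z(c)\|\le\|c\|+\|B^\top z_1(c)\|$. The claim follows from $\|z_1(c)\|\le l_g/L_f$. ∎

We will apply one accelerated scheme on two levels. Let $\Phi$ be a proper convex function and let $K\succ0$. A *$K$-step for $\Phi$ at $y$* is a pair $(u,v)$ such that
$$\ell(w):=\Phi(u)+\tfrac12\|v\|_K^2+\langle v,w-y\rangle\le\Phi(w)\qquad\forall w.$$
Starting from $u_0=w_0$ and $\Sigma_0=0$, iteration $i$ of the scheme does the following:

1. Find $\beta_i>0$ with $\beta_i^2=\Sigma_{i-1}+\beta_i=:\Sigma_i$.
2. Take a $K$-step $(u_i,v_i)$ at $y_i=(\Sigma_{i-1}u_{i-1}+\beta_iw_{i-1})/\Sigma_i$, and call its minorant $\ell_i$.
3. Set $w_i=w_{i-1}-\beta_iKv_i$.

The scheme uses no function values. We recall its standard estimate.

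**Lemma 4.3.** *For every $j\ge1$, we have $\Sigma_j\ge j^2/4$ and*
$$\Sigma_j\Phi(u_j)\le\sum_{i=1}^j\beta_i\ell_i(w)+\tfrac12\|w-w_0\|_{K^{-1}}^2\qquad\forall w.$$

*Proof.* The first claim follows from $\sqrt{\Sigma_i}-\sqrt{\Sigma_{i-1}}\ge1/2$. The right side is a quadratic with Hessian $K^{-1}$ and minimizer $w_j$. Let $\Theta_j$ be its minimum, with $\Theta_0=0$. By induction, $\Theta_{j-1}\ge\Sigma_{j-1}\ell_j(u_{j-1})$. Therefore
$$\Theta_j=\Theta_{j-1}+\beta_j\ell_j(w_{j-1})-\tfrac{\beta_j^2}2\|v_j\|_K^2\ge\Sigma_j\big(\ell_j(y_j)-\tfrac12\|v_j\|_K^2\big)=\Sigma_j\Phi(u_j).\qquad∎$$

**Lemma 4.4.** *There is a deterministic routine $\mathrm{HALVE}(c,z)$ that uses $O(\chi)$ oracle calls and returns $z^+$ with $\|z^+-z(c)\|_S\le\frac12\|z-z(c)\|_S$.*

*Proof.* Take a polynomial $p_1$ of degree $O(\alpha)$ with $p_1(0)=1$ and $0\le p_1\le1/2$ on $[1,\alpha^2]$. Then $K:=\frac12(I-p_1(G))G^{-1}$ is a polynomial in $G$, and
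$$\tfrac14G^{-1}\preceq K\preceq\tfrac12G^{-1}.$$

*Computing a $K$-step for $\mathcal D_c$ at $y$.* Write $\mathcal D_c=s+h$. Compute $\nabla s(y)=-HW(c-H^\top y)$ once, and form
$$\tilde s(w)=s(y)+\langle\nabla s(y),w-y\rangle+\tfrac12\|w-y\|_G^2\ge s(w).$$
At any point $y'$, let
$$u'=\mathbf{prox}_{h/\alpha^2}\big(y'-\alpha^{-2}\nabla\tilde s(y')\big),\qquad v'=\alpha^2(y'-u'),\qquad\xi'=v'-\nabla\tilde s(y')\in\partial h(u').$$
By Moreau's identity, this takes $O(1)$ calls. Smoothness and convexity of $\tilde s$ give
$$\tilde s(u')\le\tilde s(w)+\langle\nabla\tilde s(y'),u'-w\rangle+\frac{\|v'\|^2}{2\alpha^2}.$$
Since $\|v'\|^2/\alpha^2=\langle v',y'-u'\rangle$, it follows that
$$(\tilde s+h)(u')+\frac{\|v'\|^2}{2\alpha^2}+\langle v',w-y'\rangle\le\tilde s(w)+h(u')+\langle\xi',w-u'\rangle.\tag{4.2}$$
In particular, $(u',v')$ is an $\alpha^{-2}I$-step for $\tilde s+h$.

Run the scheme with these steps for $j=\lceil2\alpha\rceil$ iterations from $y$, so that $\Sigma_j\ge\alpha^2$. Let $u$ be the last point. The function
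$$\ell_h(w)=\frac1{\Sigma_j}\sum_{i=1}^j\beta_i\big[h(u'_i)+\langle\xi'_i,w-u'_i\rangle\big]$$
is an affine minorant of $h$. Hence $\bar\ell(w):=s(y)+\langle\nabla s(y),w-y\rangle+\ell_h(w)$ is an affine minorant of $\mathcal D_c$. Its slope is the computable vector $v=\nabla s(y)+\sum_i\beta_i\xi'_i/\Sigma_j$. Lemma 4.3, (4.2) and $I\preceq G$ give
$$\mathcal D_c(u)\le(\tilde s+h)(u)\le\tilde s(w)+\ell_h(w)+\tfrac12\|w-y\|^2\le\bar\ell(w)+\|w-y\|_G^2\qquad\forall w.$$
Minimizing over $w$ yields
$$\mathcal D_c(u)\le\bar\ell(y)-\tfrac14\|v\|_{G^{-1}}^2\le\bar\ell(y)-\tfrac12\|v\|_K^2.$$
So $(u,v)$ is a $K$-step for $\mathcal D_c$ at $y$.

*The routine.* Run the scheme on $\mathcal D_c$ from $z$ with these $K$-steps for $j'=\lceil22\kappa_B\rceil$ iterations, and return the last point $z^+$. Strong convexity, Lemma 4.3 and $K^{-1}\preceq28\kappa_B^2S$ give
$$\tfrac12\|z^+-z(c)\|_S^2\le\mathcal D_c(z^+)-\mathcal D_c(z(c))\le\frac{56\kappa_B^2}{j'^2}\|z-z(c)\|_S^2\le\tfrac18\|z-z(c)\|_S^2.$$

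*The cost.* Each of the $j'$ iterations uses one product with $W$ and $O(\alpha)$ further calls. If $\rho=1$, then $W=I$, and the total is $O(\kappa_H)=O(\chi)$. If $\rho>1$, a product with $W$ takes $O(\kappa_A\log(2\rho))$ calls, and the total is again $O(\chi)$. ∎

### 4.3. Total number of oracle calls

**Theorem 4.5.** *Let $\delta,\varepsilon>0$, and suppose Assumption 1 holds.*

- (a) *If $\kappa_H<\infty$, Algorithm 1 returns a point within $\delta$ of a feasible $\varepsilon$-KKT point. The number of oracle calls is*
$$O\big(\chi\,[\,1+\mathcal T(\delta,\varepsilon)+\log(1+\Gamma/\varepsilon)\,]\big),$$
*and only $O(1+L_f\Delta\varepsilon^{-2})$ gradients of $f_0$ are used.*
- (b) *If $\kappa_H=\infty$ and $\varepsilon\le\Gamma$, a deterministic algorithm achieves the same with $\chi$ replaced by $\kappa_A\kappa_B\log(1+35\Gamma/\varepsilon)$.*

*Proof.* (a) By Lemma 4.2(c) and induction, $\|z-z(c^{(k)})\|_S$ is at most $\eta+E_k$ before the halvings in iteration $k$, and at most $\eta$ after them. By Lemma 4.2(b), Lemma 4.1 applies with $\tilde c^{(k)}=c^{(k)}$. The final halvings bring the output within $\delta$ of $\hat x^{(k_*+1)}$. The count follows from Lemmas 4.1 and 4.4, after adding the halvings of iteration $0$ and of the last line.

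(b) Suppose first that $l_g\kappa_B\sigma_{\min}(B)\ge\varepsilon/35$. Then $\|\bar A\|/\sigma_{\min}(B)\le35\kappa_B\Gamma/\varepsilon$. Moreover,
$$\|A\|\,\|M^\top z_1\|\le\kappa_A\|\bar A\|\,\|z_1\|\le\kappa_A\frac{\|\bar A\|}{\sigma_{\min}(B)}\|B^\top z_1\|.$$
So (1.4) holds with $35\kappa_A\kappa_B\Gamma/\varepsilon$ in place of $\kappa_H$. We run Algorithm 1 with this value, and the proof of (a) applies.

Otherwise, $l_g\|B\|<L_f\eta$. Run Algorithm 1 with $g$, $\bar A$ and $z_1$ deleted, using the parameters $\kappa_B=1$ and $\kappa_H=\kappa_A$. Lemmas 4.2 and 4.4 then hold with $Pc$ as the subproblem solution, and each halving takes $O(\kappa_A)$ calls.

For any $\xi\in\partial g(\bar APc+\bar b)$, the point $Pc$ solves the original subproblem with center $\tilde c=c+B^\top\xi/L_f$. Since $\|\tilde c-c\|\le\eta$, Lemma 4.1 applies to the original problem. We conclude as in (a). ∎

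### 4.4. Oracle complexity matching the lower bound

Let $c_0$ be the constant in Theorem 3.6. We consider tolerances that satisfy
$$0<\varepsilon\le c_0\sqrt{L_f\Delta},\qquad\log(1+\Gamma/\varepsilon)\le L_f\Delta\varepsilon^{-2},\qquad0<\delta\le\sqrt{\Delta/L_f}.\tag{4.3}$$
For fixed $L_f,\Delta,\Gamma$, these conditions hold for all sufficiently small $\delta$ and $\varepsilon$.

**Corollary 4.6.** *Let $\kappa_A,\kappa_B\ge2$ and $\max\{\kappa_A,\kappa_B,100\}\le\kappa_H<\infty$. If (4.3) holds and $\varepsilon\le c_0\Gamma/\kappa_H$, then*
$$\mathfrak C(\delta,\varepsilon)=\Theta\Big(\kappa_A\kappa_B\log\Big(1+\frac{\kappa_H}{\kappa_A\kappa_B}\Big)\,\mathcal T(\delta,\varepsilon)\Big).$$

*Proof.* Combine Theorems 3.6 and 4.5(a). ∎

**Corollary 4.7.** *Let $\kappa_A,\kappa_B\ge2$ and $\kappa_H=\infty$. If (4.3) holds and $\varepsilon\le c_0^2\Gamma/(\kappa_A\kappa_B)^2$, then*
$$\mathfrak C(\delta,\varepsilon)=\Theta\Big(\kappa_A\kappa_B\log\frac\Gamma\varepsilon\cdot\mathcal T(\delta,\varepsilon)\Big).$$

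*Proof.* The upper bound is Theorem 4.5(b). For the lower bound, apply Theorem 3.6 to the subclass with $\kappa_H=c_0\Gamma/\varepsilon$. The condition on $\varepsilon$ gives
$$\frac{\kappa_H}{\kappa_A\kappa_B}\ge\sqrt{\Gamma/\varepsilon}\ge100.$$
So the hypotheses of that theorem hold, and $\chi\ge\frac12\kappa_A\kappa_B\log(\Gamma/\varepsilon)$. ∎

**Remark 4.1.** Take $\delta=\varepsilon\to0$ in Corollary 4.7. No algorithm has a bound of the form $C\varepsilon^{-2}$ with $C$ depending only on $L_f,\Delta,\Gamma,\kappa_A,\kappa_B$. By Lemma 3.1(a), this is already true when $\kappa(A)\le2$, $\kappa(B)\le2$ and $\kappa(\bar A)=1$.

## 5. Conclusion

Under full row rank, and in the parameter ranges of Section 4.4, we have determined the oracle complexity of (P) up to universal constants. The linear dependence on $\kappa_H$ in the bound of Liu, Lin and Xu is optimal as long as $\kappa_H=O(\kappa_A\kappa_B)$. Any further ill-conditioning of the stacked matrix costs a logarithmic factor, which even randomized algorithms must pay. When the stacked matrix is arbitrarily ill-conditioned, the optimal rate is $\varepsilon^{-2}\log(1/\varepsilon)$. Algorithm 1 uses spectral information about $A$ and $B$, and we have not addressed whether the same bounds can be attained without it.
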